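# Private Contexts in Tree-Like Multi-Agent Games with Transfers: Tight Worst-Case Welfare Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning systems often delegate work through several layers of self-interested agents. Scheid et al. (2025) showed that when these agents form a tree and have fixed mean rewards, payments from parents to children lead them to the social optimum. We determine how far this extends when each player also sees a private context that moves her mean rewards by at most $\sigma$. Contexts are redrawn at each round from a Markov process running down the tree. On the complete $B$-ary tree of depth $D$, with rewards in $[0,1]$ and bounded nonnegative payments, the worst-case long-run welfare loss per round of no-regret players is, up to absolute constants,
$$\sum_{d=2}^{D}B^{D-d}\min\{1,(2B)^{d-1}\sigma\}.$$
The lower bound holds even if the players know the game and only the leaves' rewards fluctuate. It uses three actions when an offer covers a single action, and up to $2^{D-1}$ when offers are menus. On a chain where only the leaf's reward fluctuates and the number of actions is unrestricted, the worst-case loss is $(D-\log_2(1/\sigma))_+/e$, up to an additive absolute constant. Independent contexts and public contexts cause no such amplification.

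## 1 Introduction

Machine Learning tasks are increasingly subcontracted. A principal (*she*) pays an agent (*he*) for a service, and the agent buys part of it from others. Scheid et al. (2025) model this as a bandit game on a tree, in which each player may pay her children for taking a recommended action. They conclude that all players can have sublinear regret, and that social welfare then converges to its optimum. They name contexts as a natural extension.

Their argument uses the fact that the price of each action is a fixed number, which a principal can eventually learn. In practice, an agent's costs vary a little from one day to the next, and his principal has only a partial view of these variations. With one layer this hardly matters: if rewards move by at most $\sigma$, she overpays by $O(\sigma)$. In a hierarchy, however, her own price depends on what she fears from her agents, and her parent does not see this. We therefore ask:

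*How much welfare do transfers guarantee in a deep hierarchy whose players hold a small amount of private information?*

**Contributions and Techniques.** We give each player a private context, which depends on her parent's context and moves her mean rewards by at most $\sigma$. The game and the regret reduce to those of Scheid et al. (2025) when there is a single context. Our results concern the long-run loss of no-regret players on complete trees, in the worst case over games.

- We determine this loss up to absolute constants for every breadth $B$, depth $D$ and size $\sigma$ (Theorem 4.3). The perturbation is multiplied by $2B$ at each layer until it reaches constant size. On deep trees with fixed $B\ge2$, the loss per player is of order $\sigma^{\log B/\log 2B}$, which is $\sqrt\sigma$ for binary trees.
- On chains, with no limit on the number of actions, we locate the transition and find the exact constant (Theorem 4.5). If only the leaf's reward fluctuates, the first $\log_2(1/\sigma)$ layers cost $O(1)$ in total, and each further layer costs $1/e$.
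- Both lower bounds survive if principals may post a payment for every action, at the cost of larger action sets. On the other hand, the exponential growth disappears with independent contexts, with public contexts, and on chains with two actions (Proposition 5.1).

The upper bounds follow the oscillation of prices up the tree. The main work is in the lower bounds. We build layers in which a player's context has no effect on her rewards, but tells her which rare deviation of her children to expect. Such a layer nearly doubles the uncertainty that it receives from below. A compactness argument then shows that no profile of no-regret policies escapes the resulting inefficiency.

## 2 Related Works

The closest work is Scheid et al. (2025), from which we take the game, the recursive definition of prices and the regret. It builds on the two-player Coase theorem of Scheid et al. (2024a), whose bound on welfare regret by the sum of individual regrets is extended in Lemma 4.1. Scheid et al. (2024b) treat one agent with publicly observed contexts, and Liu and Ratliff (2024) treat one agent who acts on empirical means. These works bound the cost of learning. The loss studied here remains after everything has been learned.

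That private information obstructs efficient bargaining is classical (Myerson and Satterthwaite, 1983). The idea that a hierarchy magnifies the cost of information held at its bottom is due to McAfee and McMillan (1995), who study how information rents accumulate when a supplier has a private cost. In the opposite direction, Glode and Opp (2016) and Glode et al. (2019) show that chains of partially informed intermediaries can restore efficient trade. To our knowledge, tight worst-case welfare bounds in terms of the depth, the breadth and the size of the private information were not known.

The constant $1/e$ and the equal-revenue distribution behind it come from bilateral pricing (Bergemann and Schlag, 2008; Condorelli and Szentes, 2020). Summing such an inequality over players is a smoothness argument in the style of Syrgkanis and Tardos (2013). Our contribution on chains is that one arbitrarily small perturbation can bring almost every edge close to this extremal situation at once.

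## 3 Setting

**Model.** The $N$ players form the complete $B$-ary tree of depth $D\ge2$, with $B\ge1$. The leaves have depth $1$ and the root has depth $D$, so there are $B^{D-d}$ players at depth $d$. The tree is a *chain* if $B=1$. Player $v$ has children $C(v)$, a finite action set $\mathcal A^v$ and a finite set of contexts.

**Contexts.** At each round $t\le T$, contexts $(s_t^v)_v$ are drawn independently of the past. The root's context has a fixed law. Given the contexts at depth $d$ and above, each child $w$ of a player $v$ at depth $d$ independently draws his context from a kernel $P^w(\cdot\mid s_t^v)$.

**Reward.** If $v$ plays $a$ in context $s$ and her children play $b=(b^w)_{w\in C(v)}$, her mean reward is $\theta^v(a,b\mid s)$. Reward noise plays no role below. For a function $f$ of the context, write $\operatorname{osc}f=\max f-\min f$. Fix $\sigma\in(0,1]$.

**Assumption 3.1.** For all $v,a,b$, the function $\theta^v(a,b\mid\cdot)$ takes values in $[0,1]$ and has oscillation at most $\sigma$.

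This assumption holds throughout. A game is *leaf-perturbed* if, in addition, only the leaves' mean rewards depend on the context.

**Contracts.** Within a round, play proceeds from the root to the leaves. Player $v$ sees $s_t^v$ and a contract $\tau_t^v\in[0,2]^{\mathcal A^v}$, which is zero for the root. She then picks an action $A_t^v$ and contracts $(\tau_t^w)_{w\in C(v)}$, possibly accompanied by recommended actions. Her mean utility is
$$u_t^v=\theta^v(A_t^v,A_t^{C(v)}\mid s_t^v)-\sum_{w\in C(v)}\tau_t^w(A_t^w)+\tau_t^v(A_t^v).$$
We call the sum of the first two terms her *profit*. All prices will lie in $[0,1]$, so the cap on payments never prevents a purchase.

We consider two regimes. In the first, contracts are *simple*, meaning that at most one coordinate is nonzero, as in Scheid et al. (2025). In the second, they are arbitrary *menus*. Statements apply to both unless we say otherwise.

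**Players' Policies.** A player's move may depend on her current context and on what her parent has just sent. It may also depend on the horizon, the whole game, everything that happened in earlier rounds, and shared randomness independent of the current contexts. Our lower bounds thus cover every learning algorithm.

## 4 Constructions and Results

**Optimal Incentives.** We define the value $\mu^v(a\mid s)$ of an action from the leaves upwards. For a leaf, $\mu^v=\theta^v$. Given $\mu^w$, the best responses of $w$ in context $z$ are
$$\mathrm{BR}^w(\tau\mid z)=\arg\max_b\{\mu^w(b\mid z)+\tau(b)\}.$$
The value of an action of $v$ is the profit that she can guarantee against best-responding children:
$$\mu^v(a\mid s)=\sup_{(\tau^w)}\mathbb E\Big[\min_{b\in\prod_w\mathrm{BR}^w(\tau^w\mid s^w)}\Big\{\theta^v(a,b\mid s)-\sum_{w\in C(v)}\tau^w(b^w)\Big\}\Bigm| s^v=s\Big].\tag{1}$$
It lies in $[0,1]$. Let $M^v(s)=\max_a\mu^v(a\mid s)$. The *price* of $a$ is
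$$p^v(a\mid s)=M^v(s)-\mu^v(a\mid s).$$
With a single context, $\mu^v$ and $p^v$ are the quantities $\mu^{\star,v}$ and $\tau^\star(v)$ of Scheid et al. (2025); see (4) below.

**Regret Definition.** As in that work, a player's benchmark includes the contract that she receives:
$$\mathfrak R^v(T)=\mathbb E\sum_{t=1}^T\Big[\max_a\{\mu^v(a\mid s_t^v)+\tau_t^v(a)\}-u_t^v\Big].$$
A profile of policies is *no-regret* if $\limsup_T\mathfrak R^v(T)/T\le0$ for all $v$. Such profiles exist. If every player knows the game, best-responds, and offers contracts within $1/T$ of the supremum in (1), then all regrets are at most $1$.

**Social Welfare.** Let $\mathrm{OPT}=\mathbb E\max_{(a^v)}\sum_v\theta^v(a^v,a^{C(v)}\mid s^v)$, and define
$$\mathfrak R^{\rm sw}(T)=T\cdot\mathrm{OPT}-\mathbb E\sum_{t,v}\theta^v(A_t^v,A_t^{C(v)}\mid s_t^v),\qquad \Gamma=\mathrm{OPT}-\sum_v\mathbb E\,M^v(s^v).$$

**Lemma 4.1.** *Every profile satisfies $\mathfrak R^{\rm sw}(T)\le T\Gamma+\sum_v\mathfrak R^v(T)$.*

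With a single context $\Gamma=0$, which is why transfers restore efficiency. In general, $\Gamma$ is controlled by the oscillation of prices.

**Lemma 4.2.** *For every player $v$ at depth $d$ and every action $a$, we have $\operatorname{osc}p^v(a\mid\cdot)\le4\sigma(2B)^{d-1}$.*

**Our Construction.** The factor $B$ is expected, since the uncertainties of $B$ children add up. The additional factor $2$ is also real. Suppose that each child usually takes the action his parent wants for free, but on rare occasions deviates unless he is paid $L$. Some actions of the parent suffer badly from the deviation, and to use them she must pay $L$ to every child. Another action suffers little, and costs her almost nothing.

Now let her context announce which of several deviations is likely, and hence which of her actions is the safe one. The values of her actions then swing by about $BL$, and they swing *in opposite directions*. Her own price is a difference of two such values, so it swings by about $2BL$. Appendix B shows how to repeat this step while losing only a constant factor over all the layers.

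**Tree Structure.** Define
$$\Phi=\sum_{d=2}^DB^{D-d}\min\{1,(2B)^{d-1}\sigma\}.$$

**Theorem 4.3.** *Let $B\ge1$, $D\ge2$ and $\sigma\in(0,1]$.*

1. *In every game, every profile satisfies $\mathfrak R^{\rm sw}(T)\le2\Phi T+\sum_v\mathfrak R^v(T)$.*
2. *There is a leaf-perturbed game in which every no-regret profile satisfies*
$$\liminf_{T\to\infty}\mathfrak R^{\rm sw}(T)/T\ge\Phi/30000,$$
*and the expected payments per round tend to zero. With simple contracts, each player has at most three actions and three contexts. With menus, she has at most $2^{D-1}$ of each.*

**Corollary 4.4.** *For $B\ge2$, the worst-case long-run loss of no-regret players, per round and per player, is*
$$\Theta\big(\min\{2^D\sigma,\ \sigma^{\log B/\log 2B}\}\big),$$
*with constants that depend only on $B$. With simple contracts, this holds already for three actions.*

**Chains.** For $B=1$ the exponent above is zero, and on long chains the loss per player does not vanish with $\sigma$. We can identify its exact limit. Let $D_\sigma=(D-\log_2(1/\sigma))_+$.

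**Theorem 4.5.** *Let $B=1$, $D\ge2$ and $\sigma\in(0,1]$. There is an absolute constant $C$ such that the following holds.*

1. *In every game, every profile satisfies*
$$\mathfrak R^{\rm sw}(T)\le(D_\sigma/e+D\sigma+3)\,T+\sum_v\mathfrak R^v(T).$$
*In a leaf-perturbed game, the term $D\sigma$ can be replaced by $\sigma$.*
2. *For every integer $k\ge6$, there is a leaf-perturbed game in which every no-regret profile satisfies*
$$\liminf_{T\to\infty}\mathfrak R^{\rm sw}(T)/T\ge\Big(\frac1e-\frac2k\Big)D_\sigma-C.$$
*Each player has at most $Ck$ actions with simple contracts, and at most $Ck/\sigma$ with menus.*

Taking $k\ge D$ shows that the worst-case loss of leaf-perturbed chains is $D_\sigma/e\pm O(1)$. Since $\mathrm{OPT}\le D$, an arbitrarily small fluctuation in one player's reward can destroy nearly a $1/e$ fraction of the welfare of a long chain.

## 5 Final Remarks and Conclusion

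**Why Correlated Contexts?** The amplification requires that parents know something about their children's contexts, but not everything. On a chain it also requires a third action.

**Proposition 5.1.**

1. *If no kernel $P^w(\cdot\mid s)$ depends on $s$, then $\Gamma\le2N\sigma$.*
2. *If all kernels are deterministic, as happens with a public context, then $\Gamma\le0$.*
3. *On a chain with two actions per player, $\Gamma\le D^2\sigma$ for all kernels.*

**Scope.** Our results limit extensions of the theorems of Scheid et al. (2025) and do not contradict them. The lower bounds are asymptotic in $T$ and use carefully chosen correlations. We have not optimized the constants, and $C$ is very large. We also do not design an algorithm that learns the contextual game.

It matters that the players have vanishing regret. Our lower bounds apply to every exact equilibrium of the one-round game, whereas some $\sigma$-equilibrium always loses at most $N\sigma$ (Lemma D.1). The loss is thus set off by players who pursue gains of size $\sigma$.

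**Conclusion.** Transfers remain nearly efficient in every game as long as $2^D\sigma$ is small. Beyond that point, worst-case efficiency depends on the breadth: the loss per player is a fractional power of $\sigma$ on branching trees, and can approach $1/e$ on chains. It remains open whether the same rates hold for menus with a bounded number of actions.

## References

- P. Aghion, D. Fudenberg, R. Holden, T. Kunimoto and O. Tercieux. Subgame-perfect implementation under information perturbations. *Quarterly Journal of Economics*, 2012.
- T. Bai, Y. Feng, Y. Liu, M. Ma and M. Xiao. Contracting with a mechanism designer. arXiv:2507.12054, 2025.
- D. Bergemann and K. Schlag. Pricing without priors. *Journal of the European Economic Association*, 2008.
- D. Condorelli and B. Szentes. Information design in the holdup problem. *Journal of Political Economy*, 2020.
- V. Glode and C. Opp. Asymmetric information and intermediation chains. *American Economic Review*, 2016.
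- V. Glode, C. Opp and X. Zhang. On the efficiency of long intermediation chains. *Journal of Financial Intermediation*, 2019.
- J. Liu and L. J. Ratliff. Principal-agent bandit games with self-interested and exploratory learning agents. arXiv:2412.16318, 2024.
- R. P. McAfee and J. McMillan. Organizational diseconomies of scale. *Journal of Economics & Management Strategy*, 1995.
- R. Myerson and M. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 1983.
- S. Nath and B. Narayanaswamy. Game theoretic analysis of production-management effort distribution in organizational networks. arXiv:1302.3045, 2013.
- A. Rubinstein. The electronic mail game: strategic behavior under "almost common knowledge". *American Economic Review*, 1989.
- A. Scheid, A. Capitaine, E. Boursier, E. Moulines, M. I. Jordan and A. Durmus. Learning to mitigate externalities: the Coase theorem with hindsight rationality. arXiv:2406.19824, 2024a.
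- A. Scheid, D. Tiapkin, E. Boursier, A. Capitaine, E. M. El Mhamdi, E. Moulines, M. I. Jordan and A. Durmus. Incentivized learning in principal-agent bandit games. arXiv:2403.03811, 2024b.
- A. Scheid, E. Boursier, A. Durmus, E. Moulines and M. I. Jordan. Online decision-making in tree-like multi-agent games with transfers. arXiv:2501.19388, 2025.
- V. Syrgkanis and É. Tardos. Composable and efficient mechanisms. *STOC*, 2013.

## A Extended Related Works

Small departures from common knowledge can have large effects through higher-order beliefs (Rubinstein, 1989), notably on subgame-perfect implementation (Aghion et al., 2012). Our construction shares this idea, since a context at depth $d$ acts as a belief of order $d-1$ about the leaves. Here the loss vanishes with $\sigma$ at every fixed depth, and the question is at what rate. Bai et al. (2025) bound the loss caused by one intermediary in a model with hidden actions. Nath and Narayanaswamy (2013) study the price of anarchy of effort allocation in hierarchies.

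## B Detailed Explanations on the Constructions

Fix a non-leaf player $v$, an action $a$ and a context $s$. A *scenario* consists of contracts for her children and a joint law of their contexts and actions. The contexts must follow the kernels given $s$, and the actions must be best responses almost surely. Ties may be broken in any way.

Player $v$ is *exact* if, for all $(a,s)$, no scenario has expected profit above $\mu^v(a\mid s)$. She is *idle at $(a,s)$* if she pays nothing, almost surely, in every scenario whose expected profit equals $\mu^v(a\mid s)$. She is *idle* if this holds whenever $p^v(a\mid s)=0$. Leaves count as exact and idle.

**Lemma B.1.** *Suppose that all players are exact, and that $v$ and all her ancestors are idle. Under any no-regret profile, the expected average reward of $v$ tends to $\mathbb E\,M^v(s^v)$, and her expected average payments tend to $0$.*

*Proof.* Let $\nu_T$ be the law of $(s_t^u,\tau_t^u,A_t^u)_u$ at a uniformly random round $t\le T$. These laws live on a compact space on which rewards, payments and one-round regrets are continuous. It is therefore enough to prove the claim for each weak limit point $\nu$.

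For a player $u$, let $Z^u$ consist of her context, the contract she receives, her action and the contracts she offers. Under $\nu_T$, the contexts of her children given $Z^u$ have law $\bigotimes_wP^w(\cdot\mid s^u)$. Indeed, $Z^u$ depends on the current contexts only through those of $u$ and her ancestors. This property says that
$$\mathbb E\Big[f(Z^u)\Big(\mathbf 1\{s^{C(u)}=z\}-\prod_wP^w(z^w\mid s^u)\Big)\Big]=0$$
for all $z$ and all continuous $f$, so it also holds under $\nu$.

Write $\Pi^u$ for the profit of $u$. The no-regret property gives
$$\mathbb E_\nu\big[\max_a\{\mu^u(a\mid s^u)+\tau^u(a)\}-\mu^u(A^u\mid s^u)-\tau^u(A^u)\big]+\mathbb E_\nu\big[\mu^u(A^u\mid s^u)-\Pi^u\big]\le0.$$
The first integrand is nonnegative. If the children of $u$ best-respond almost surely, exactness gives $\mathbb E_\nu[\Pi^u\mid Z^u]\le\mu^u(A^u\mid s^u)$, and both expectations must vanish. By induction from the leaves, every player best-responds almost surely and satisfies $\mathbb E_\nu[\Pi^u\mid Z^u]=\mu^u(A^u\mid s^u)$.

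Now descend from the root to $v$. The root receives nothing. A player who best-responds and receives nothing plays an action of price zero. If she is idle, she then pays nothing. Hence $v$ neither receives nor pays anything, and her expected reward is $\mathbb E_\nu\Pi^v=\mathbb E\,M^v(s^v)$. ∎

**Three Kinds of Layers.** The next lemmas concern a parent $v$ with one child $w$, whose context is denoted by $z$. We say that $w$ is *$(x,h)$-polarized*, where $0\le h<x$, if his contexts are his actions, each action is labelled *weak* or *strong*, and for some constant $c$,
$$\mu^w(b\mid z)=c+x\,\mathbf 1\{b=z\}+h\,\mathbf 1\{b\text{ strong}\}.$$
Without a contract, his unique best response is $z$. Put $L=x+h$. The prices of the actions $b\ne z$ are as follows.

| | $b$ weak | $b$ strong |
|---|---|---|
| $z$ weak | $x$ | $x-h$ |
| $z$ strong | $L$ | $x$ |

**Lemma B.2.** *Assume that contracts are simple. Let $w$ be $(x,h)$-polarized with $h>0$ and actions $\{0,\dots,K-1\}$, where $K\ge3$ and only $0$ is weak. Let $0<\epsilon\le1/8$ and $S=L/\epsilon^2\le1$. Give $v$ the same actions and contexts, and the reward $S-\ell(a,b)$, where $\ell(a,0)=0$ and, for $j\ge1$,*
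$$\ell(j,j)=2L,\qquad\ell(0,j)=L/\epsilon,\qquad\ell(a,j)=S\quad\text{for }a\notin\{0,j\}.$$
*If $s\ge1$, let $z=s$ with probability $\epsilon$. If $s=0$, let $z$ be a uniformly random strong context with probability $2\epsilon^2$. Otherwise let $z=0$. Then $v$ is exact, she is idle at every pair $(s,s)$, and*
$$\mu^v(a\mid s)=S-L+(1-2\epsilon)L\,\mathbf 1\{a=s\}.\tag{2}$$

*Proof.* Call $\ell$ plus the payment the *cost*. Without a contract, the expected cost is $\bar\ell(a,s)=\mathbb E[\ell(a,z)\mid s]$. For every $s$ we have $\bar\ell(s,s)=2\epsilon L$. For distinct $a,s\ge1$,
$$\bar\ell(0,s)=L,\qquad\bar\ell(a,s)=L/\epsilon,\qquad\bar\ell(a,0)\ge2\epsilon^2\,\frac{K-2}{K-1}\,S\ge L.$$
Offering $L+\delta$ for action $0$ makes it the unique best response. Letting $\delta\downarrow0$ gives $\mu^v(a\mid s)\ge S-\min\{L,\bar\ell(a,s)\}$, which is the right side of (2).

Conversely, consider any scenario. Note that $\ell(a,j)\ge L$ for all $j\ge1$. There are three cases.

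- At least $L$ is offered for action $0$. Then the cost is at least $L$ whatever the child plays.
- More than $x-h$ is offered for a strong action. Then $0$ is never a best response, so the cost is again at least $L$.
- Any other offer is made. Then a child in a strong context $z$ plays $z$, by the price table and because $x-h<x$. As $\ell(a,0)=0$, the expected cost is at least $\bar\ell(a,s)$ plus the expected payment.

This proves (2) and exactness. For $a=s$, the cost $2\epsilon L<L$ can be reached only in the third case, and only with zero payment. ∎

**Lemma B.3.** *Let $w$ be $(x,h)$-polarized with $h>0$ and actions $\mathcal I\times\{0,1\}$, the weak ones being the pairs $(i,0)$. Let $\epsilon\in(0,1)$, $\kappa$ and $S$ satisfy*
$$h\le\kappa\le S\le1,\qquad\epsilon(S-x)\ge h,\qquad\epsilon\kappa<(1-\epsilon)L.$$
*Give $v$ the actions and contexts $\mathcal I$. Her reward for $a$ is $S$ if the child plays $(a,0)$, is $S-\kappa$ if he plays $(a,1)$, and is $0$ otherwise. Let $z=(s,1)$ with probability $\epsilon$, and $z=(s,0)$ otherwise. In both regimes, $v$ is exact, she is idle at every pair $(s,s)$, and*
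$$\mu^v(a\mid s)=S-L+(L-\epsilon\kappa)\,\mathbf 1\{a=s\}.$$

*Proof.* The hypotheses imply $S>L$. Offering $L+\delta$ for $(a,0)$ guarantees $S-L-\delta$. When $a=s$, offering nothing guarantees $S-\epsilon\kappa$. It remains to bound the profit of a scenario with an arbitrary menu $\tau$.

Let $a\ne s$, and put $y=\max\{\tau(a,0),\tau(a,1)+h\}$. If the child plays $(a,0)$ or $(a,1)$, then his utility is $c+y$, and the profit is at most $S-y$ because $\kappa\ge h$. This requires $y\ge x$ in context $(s,0)$ and $y\ge L$ in context $(s,1)$. Any other response gives a profit of at most $0$. The expected profit is therefore at most
$$\max\{0,\ (1-\epsilon)(S-x),\ S-L\}=S-L,$$
where we used $\epsilon(S-x)\ge h$.

Let $a=s$. If $\tau(s,0)<L$, the child does not play $(s,0)$ in context $(s,1)$. The expected profit is then at most $S-\epsilon\kappa$ minus the expected payment. If $\tau(s,0)\ge L$, every best response in context $(s,0)$ is paid at least $L$. The expected profit is then at most $S-(1-\epsilon)L<S-\epsilon\kappa$. ∎

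For $\epsilon\le1/8$, the choice $S=L/\epsilon^2\le1$ and $\kappa=2L$ meets these hypotheses, and the conclusion is again (2).

**Lemma B.4.** *Suppose that at $(a,s)$ the reward of $v$ is $\lambda\,\mathbf 1\{b=b_0\}$, with $\lambda\in[0,1]$. In both regimes, $\mu^v(a\mid s)$ equals*
$$\Psi_s^{b_0}(\lambda)=\max_{0\le y\le\lambda}\ (\lambda-y)\,\mathbb P\big(p^w(b_0\mid z)\le y\bigm|s\big),$$
*and no scenario has a higher expected profit. If $\lambda>0$ and $y=0$ is the only maximizer, then $v$ is idle at $(a,s)$.*

*Proof.* Offering $y+\delta\le\lambda$ for $b_0$ and letting $\delta\downarrow0$ shows that $\mu^v(a\mid s)\ge\Psi_s^{b_0}(\lambda)$. In any scenario, put $y=\tau(b_0)$. The child plays $b_0$ only if its price is at most $y$. So the expected profit is at most $(\lambda-y)_+\,\mathbb P(p^w(b_0\mid z)\le y\mid s)$ minus the expected payment for other actions. Under the last hypothesis the maximum is positive, and reaching it forces both $y$ and those payments to be zero. ∎

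**The Amplifier.** We now stack these layers. Fix $n\ge2$ and let $\phi=\min\{1,(2B)^{n-1}\sigma\}$. Set $x_1=\phi\,(2B)^{1-n}/100$ and, for $2\le d\le n$,
$$\epsilon_d=\tfrac18\,2^{-(n-d)/2},\quad h_{d-1}=(1-4\epsilon_d)x_{d-1},\quad L_d=x_{d-1}+h_{d-1},\quad x_d=B(1-2\epsilon_d)L_d.$$
Unless stated otherwise, $h_n=0$. Each leaf has reward
$$x_1\mathbf 1\{a=s\}+h_1\mathbf 1\{a\text{ strong}\},$$
and each player at depth $d\ge2$ has reward
$$h_d\,\mathbf 1\{a\text{ strong}\}+\sum_{w\in C(v)}g_d(a,b^w).$$

With simple contracts, $g_d$ and the kernels are the reward and kernel of Lemma B.2, with $\epsilon=\epsilon_d$ and any fixed $K\ge3$. With menus, they are those of Lemma B.3, with $\epsilon=\epsilon_d$, $S=L_d/\epsilon_d^2$ and $\kappa=2L_d$. In that case the top action set is arbitrary, and each lower layer appends one bit to the actions of the layer above.

We have $x_d=2B(1-2\epsilon_d)^2x_{d-1}$, and so $x_d\le BL_d\le2^{d-n}/100$. Rewards at depth $d\ge2$ are nonnegative and at most $x_d+BL_d/\epsilon_d^2\le0.65$. Since $x_1\le\sigma/100$, Assumption 3.1 holds and the game is leaf-perturbed.

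Profits are additive over children, so problem (1) splits into $B$ copies of the one-child problem. By (2) and induction, each player at depth $d$ is $(x_d,h_d)$-polarized and exact. Her only action of price zero is her context, so she is idle.

Finally, $1-u\ge(3/4)^{4u}$ on $[0,1/4]$, and $\sum_d8\epsilon_d<3.5$. Thus $\prod_d(1-2\epsilon_d)\ge(3/4)^{3.5}>1/3$. Together with $2(3/4)^2\ge1$, this gives
$$x_d\ge Bx_{d-1}\qquad\text{and}\qquad\phi/900\le x_n\le1/100.\tag{3}$$

## C Proofs

**Proof of Lemma 4.1.** Payments cancel, so $\sum_vu_t^v$ is the welfare at round $t$. Contracts are nonnegative, so the benchmark of $v$ at that round is at least $M^v(s_t^v)$. Hence the expected total welfare is at least $T\sum_v\mathbb E\,M^v(s^v)-\sum_v\mathfrak R^v(T)$. ∎

**Proof of Lemma 4.2.** Let $\underline p^w(b)$ and $\overline p^w(b)$ be the smallest and largest prices of $b$ over the contexts of $w$. Offering slightly more than $\overline p^w(b)$ forces $b$. Conversely, a best response is always paid at least its price. Therefore
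$$\max_b\Big\{\theta^v(a,b\mid s)-\sum_w\overline p^w(b^w)\Big\}\le\mu^v(a\mid s)\le\max_b\Big\{\theta^v(a,b\mid s)-\sum_w\underline p^w(b^w)\Big\}.\tag{4}$$
Let $\omega_d$ be the largest oscillation of a function $\mu^v(a\mid\cdot)$ at depth $d$. Prices at that depth oscillate by at most $2\omega_d$. We have $\omega_1\le\sigma$, and (4) gives $\omega_d\le\sigma+2B\omega_{d-1}$. Hence $\omega_d\le2\sigma(2B)^{d-1}$. ∎

**Proof of Theorem 4.3.**

*Upper bound.* For a profile of actions and contexts, define
$$\gamma^v=\theta^v(a^v,a^{C(v)}\mid s^v)-\mu^v(a^v\mid s^v)-\sum_{w\in C(v)}p^w(a^w\mid s^w).$$
Substitute $\mu^v=M^v-p^v$ and sum over $v$. All prices cancel except the root's, which is nonnegative. So
$$\sum_v\theta^v(a^v,a^{C(v)}\mid s^v)-\sum_vM^v(s^v)\le\sum_v\gamma^v.\tag{5}$$
At a leaf, $\gamma^v=0$. At depth $d\ge2$ we have $\gamma^v\le1$, and the left side of (4) and Lemma 4.2 give
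$$\gamma^v\le\sum_{w\in C(v)}\operatorname{osc}p^w(a^w\mid\cdot)\le2\sigma(2B)^{d-1}.\tag{6}$$
Applying (5) to an optimal action profile for each draw of the contexts yields $\Gamma\le2\Phi$. Lemma 4.1 concludes.

*The game for $B\ge2$.* Let $n$ be the index of a largest term of $\Phi$. The terms equal $\min\{B^{D-d},B^{D-1}2^{d-1}\sigma\}$. They first double and then decrease by the factor $B$, so $\Phi\le4B^{D-n}\phi$. Use the amplifier up to depth $n$. Players above depth $n$ have one action, one context and reward zero, so they are exact and idle. Put $H=n$.

*The game for $B=1$.* Let $n$ be the smallest $d\in\{2,\dots,D\}$ with $2^{d-1}\sigma\ge1$, or $n=D$ if there is none. The terms of $\Phi$ with $d<n$ sum to at most $2\phi$, and the others equal $\phi$. So $\Phi\le3(D-n+1)\phi$. Use the amplifier up to depth $n$, and continue the same construction for $n<d\le D$ with
$$\epsilon_d=1/8,\qquad h_{d-1}=x_n/3,\qquad L_d=4x_n/3,\qquad x_d=(1-2\epsilon_d)L_d=x_n.$$
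Set $h_D=0$. The new rewards are at most $86x_n\le1$, and the new players are exact and idle as before. Put $H=D$.

In both games, the contexts at depth $H$ have an arbitrary law. With simple contracts take $K=3$. With menus give the players at depth $H$ a single action, so that the leaves have $2^{H-1}$. By Lemma B.1, under every no-regret profile the average payments vanish and $\mathfrak R^{\rm sw}(T)/T\to\Gamma$.

*Lower bound on $\Gamma$.* Consider the following action profile. Each player at depth $H$ plays her context. Each lower player takes the weak action that maximizes the reward of his parent $v$, namely $0$ in Lemma B.2 and $(a^v,0)$ in Lemma B.3. We compare the expected welfare of this profile with $\sum_v\mathbb E\,M^v(s^v)$, where $M^v(s)=\mu^v(s\mid s)$ up to depth $H$. To an edge between depths $d\le H$ and $d-1$ we assign three terms.

- The parent's term $g_d$ equals its maximum $S$, while it contributes $S-2\epsilon_dL_d$ to $M^v$. This is a gain of $2\epsilon_dL_d$.
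- The child gives up the bonus $h_{d-1}$ when his context is strong, which has probability at most $\epsilon_d$.
- A leaf gives up $x_1$ when his action differs from his context. This happens only if he, or one of his ancestors below depth $H$, has a strong context. By a union bound, it suffices to charge $\epsilon_dx_1$ for each of the $B^{d-2}$ leaves under the edge. Since $x_j\ge Bx_{j-1}$ at every layer, the charge is at most $\epsilon_dx_{d-1}$.

The net gain of the edge is at least $\epsilon_d(2L_d-h_{d-1}-x_{d-1})=\epsilon_dL_d$. There are $B^{D-d+1}$ such edges, and $BL_d\ge x_d$. By (3),
$$\Gamma\ge\sum_{d=2}^HB^{D-d}\epsilon_dx_d\ge\frac{\phi}{7200}\sum_{d=n}^HB^{D-d}\ge\frac{\Phi}{28800}.\qquad∎$$

**Proof of Corollary 4.4.** We have $B^{D-1}\le N\le2B^{D-1}$ and
$$\Phi/B^{D-1}=\sum_{j=1}^{D-1}\min\{B^{-j},2^j\sigma\}.$$
This sum is within a factor $4$ of its largest term. The two sequences cross at $j^\star=\log(1/\sigma)/\log2B$, where both equal $\sigma^{\log B/\log2B}$. If $D-1\le j^\star$, the largest term is $2^{D-1}\sigma$. Otherwise it lies between $B^{-j^\star-1}$ and $B^{-j^\star}$. ∎

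**Proof of Theorem 4.5.**

*Upper bound.* Fix an action profile $(a^v)$ with the largest expected welfare among those that ignore the contexts. By Assumption 3.1, this expected welfare is at least $\mathrm{OPT}-D\sigma$, and at least $\mathrm{OPT}-\sigma$ in a leaf-perturbed game.

Consider a player $v$ with child $w$, and condition on $s^v$. Write $R=\theta^v(a^v,a^w\mid s^v)$, $u=\mu^v(a^v\mid s^v)$ and $p=p^w(a^w\mid s^w)$. Rewards are nonnegative, so offering $y\in[0,R]$ for $a^w$ shows that $u\ge(R-y)\,\mathbb P(p<y)$. Hence
$$R-\mathbb E\,p\le\int_0^R\mathbb P(p<y)\,dy\le\int_0^R\min\Big\{1,\frac u{R-y}\Big\}\,dy\le u+\frac Re.$$
For the last step, the integral equals $u+u\ln(R/u)$ if $0<u<R$, and is at most $u$ otherwise. Together with (6), this gives $\mathbb E\,\gamma^v\le\min\{1/e,2^d\sigma\}$ at depth $d$.

The depths $d\le\log_2(1/\sigma)$ contribute at most $2$ in total, and there are at most $D_\sigma+1$ other depths. The claim follows from (5) and Lemma 4.1.

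*Lower bound.* Put $q=1/e$, and let $J$ be the smallest integer with $(1+q/4)^J\ge900$. Set $n=\lceil\log_2(1/\sigma)\rceil+2$ and $n_1=n+2J+1$. If $D\le n_1$, then $D_\sigma\le2J+4$, and the game with zero rewards proves the claim for $C\ge2J+4$. Assume that $D>n_1$.

*Step 1: reaching a constant amplitude.* Use the amplifier up to depth $n$, with $k2^J$ actions at that depth. Here $\phi=1$, so by (3) the player at depth $n$ is $(x,0)$-polarized with $1/900\le x<1$. No player has more than $k2^J$ actions with simple contracts, or more than $k2^{J+n-1}\le k2^{J+2}/\sigma$ with menus.

*Step 2: reaching the amplitude $1-q$.* Suppose that the current top player is $(x,0)$-polarized with $x<1$ and has an even number of actions. Label these actions by $\mathcal I\times\{0,1\}$, and put $h=x(1-x)/2$. We add two players above him.

The first has the same actions, and her child's context equals her own. Her reward is $\lambda_a\mathbf 1\{a=b\}$, where $\lambda_a=1-h$ for weak $a$ and $\lambda_a=1$ for strong $a$. Since $\lambda_a\ge x$, Lemma B.4 gives her the values $\lambda_a-x\,\mathbf 1\{a\ne s\}$. She is therefore exact and $(x,h)$-polarized.

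The second is given by Lemma B.3 with $S=1$, $\kappa=h$ and $\epsilon=x/2$. The hypotheses hold because $\epsilon(1-x)=h$ and $\epsilon<1/2$. She is exact, has half as many actions, and is $(x',0)$-polarized with
$$x'=x+(1-x/2)\,h\in\big[x+x(1-x)/4,\ 1\big).$$

Repeat this $J$ times. The amplitude always increases, and it is multiplied by at least $1+q/4$ as long as it is below $1-q$. So the player at depth $n+2J$ has $k$ actions and is $(x,0)$-polarized with $x\ge1-q$.

*Step 3: a coordination game that reproduces its own prices.* All remaining players have actions $\{1,\dots,k\}$ and contexts $(j,r)$, where $j$ is an action and $r\in\{0,1/k,\dots,1\}$. To such a context we attach the distribution
$$\pi_i=r\,\mathbf 1\{i=j\}+(1-r)/k.$$
We show by induction that each of these players has the prices
$$p(i\mid j,r)=(1-q)\,r\,\mathbf 1\{i\ne j\}.\tag{7}$$

The player at depth $n_1$ has reward $(1-q)\mathbf 1\{a=b\}$, and her child's context has law $\pi$. Since $x\ge1-q$, Lemma B.4 gives her the values $(1-q)\pi_i$. She is exact and satisfies (7).

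Let $Y\in[0,1-q]$ have distribution function $q/(1-y)$. It has an atom of mass $q$ at $0$, and
$$\mathbb EY=\int_0^{1-q}\Big(1-\frac q{1-y}\Big)dy=1-2q.$$
Let $\rho$ be the law of $Y/(1-q)$ rounded up to a multiple of $1/k$. For $r'\sim\rho$, put $F(y)=\mathbb P((1-q)r'\le y)$. Then
$$F(0)=q,\qquad(1-y)F(y)\le q\ \text{ on }[0,1],\qquad(1-q)\,\mathbb E\,r'\le1-2q+1/k.$$

Every player above depth $n_1$ has reward $\mathbf 1\{a=b\}$. Her child's context is $(j',r')$, where $j'\sim\pi$ and $r'\sim\rho$ are independent. The root's context has $j$ uniform and $r\sim\rho$. If the child satisfies (7), the expression in Lemma B.4 for action $i$ is
$$(1-y)\big[\pi_i+(1-\pi_i)F(y)\big]\le(1-y)\pi_i+(1-\pi_i)q,$$
with equality at $y=0$. The player is thus exact, with values $q+(1-q)\pi_i$, and she satisfies (7). An action of price zero has $\pi_i\ge1/k$, so $y=0$ is its only maximizer and she is idle. Moreover,
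$$\mathbb E\,M^v(s^v)\le q+(1-q)\,\mathbb E\,r+1/k\le1-q+2/k.$$

*Step 4: the loss.* Whatever the lowest $n_1$ players do, each of the others can earn $1$ by copying her child. So the welfare regret is at least the total shortfall of the upper players from a reward of $1$ per round. All players are exact and the upper players are idle. Lemma B.1 then gives
$$\liminf_T\frac{\mathfrak R^{\rm sw}(T)}T\ge(D-n_1)\Big(q-\frac2k\Big).$$
Since $D-n_1\ge D_\sigma-2J-4$, the theorem holds with $C=2^{J+2}$. ∎

**Proof of Proposition 5.1.**

*Part 1.* In (1), the context $s$ now enters only through $\theta^v$. Values therefore oscillate by at most $\sigma$, and prices by at most $2\sigma$. Apply (5) and the first inequality of (6).

*Part 2.* The context $s^v$ determines the children's contexts. So the left side of (4) holds with their actual prices, and $\gamma^v\le0$ almost surely. Apply (5).

*Part 3.* Let $\Delta^v(s)=\mu^v(0\mid s)-\mu^v(1\mid s)$. The two prices of a player are the positive and negative parts of $\Delta^v$, so their oscillations sum to $\operatorname{osc}\Delta^v$.

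First suppose that the rewards of $v$ do not depend on her context. Up to a constant, her reward for $a$ is $\lambda_a\mathbf 1\{b=b_a\}$ for some $\lambda_a\in[0,1]$ and some action $b_a$ of her child $w$. Define
$$\xi_s^b(\lambda)=(\lambda-\underline p^w(b))_+-\Psi_s^b(\lambda).$$
The function $\Psi_s^b$ is $1$-Lipschitz, vanishes for $\lambda\le\underline p^w(b)$, and is at least $(\lambda-\overline p^w(b))_+$. So $\xi_s^b$ is nondecreasing, with values in $[0,\operatorname{osc}p^w(b\mid\cdot)]$. By Lemma B.4,
$$\Delta^v(s)=\text{constant}+\xi_s^{b_1}(\lambda_1)-\xi_s^{b_0}(\lambda_0).$$
If $b_0\ne b_1$, its oscillation is at most the sum of those of the child's two prices. If $b_0=b_1$, the difference of the last two terms has the same sign for all $s$, so its oscillation is at most that of one price. In both cases $\operatorname{osc}\Delta^v\le\operatorname{osc}\Delta^w$.

In general, replace each reward of $v$ by the midpoint of its range. This moves each of her values by at most $\sigma/2$, so $\operatorname{osc}\Delta^v\le\operatorname{osc}\Delta^w+2\sigma$. Prices at depth $d$ therefore oscillate by at most $2d\sigma$. By (5) and (6), $\Gamma\le\sum_{d<D}2d\sigma\le D^2\sigma$. ∎

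## D Equilibrium

A strategy profile of the one-round game is an *$\varepsilon$-equilibrium* if, for every player, every context and every offer she may receive, her move is within $\varepsilon$ of optimal against her children's strategies. This is the contextual version of the $\varepsilon$-subgame perfect equilibrium of Scheid et al. (2025). An *equilibrium* is the case $\varepsilon=0$.

**Lemma D.1.**

1. *The games built for Theorems 4.3 and 4.5 have an equilibrium, and repeating any equilibrium is a no-regret profile. The lower bounds therefore apply to all their equilibria.*
2. *Every game satisfying Assumption 3.1 has a $\sigma$-equilibrium with expected welfare at least $\mathrm{OPT}-N\sigma$.*

*Proof.* For existence, let each player take a best response, and follow the recommendation whenever it is one. Under this rule, the values in Lemmas B.2–B.4 are attained by the simple contracts given in their proofs, with $\delta=0$. By exactness, offering these contracts is optimal.

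Now take any equilibrium, and suppose that the children of $v$ always best-respond. By (1) and exactness, the supremum of her expected profit from action $a$ is $\mu^v(a\mid s)$. Her optimal move is therefore a best response and earns her benchmark. By induction from the leaves, all regrets are zero.

For the second part, replace every reward by the midpoint of its range and ignore the contexts. Let each player best-respond with the same rule for ties, and offer her children the exact prices of her preferred actions. By (4), this is an equilibrium of the modified game in which each player earns $M^v$. By (5) and the first inequality of (6), it maximizes the modified welfare. True rewards differ from modified ones by at most $\sigma/2$. So no deviation gains more than $\sigma$, and the welfare loss is at most $N\sigma$. ∎
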